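# The Identification Threshold of Large HMM's with Observations in a Finite Set

Claude

*Autonomous unpublished manuscript*

**Abstract :** We ask how many observations are needed to identify a hidden Markov chain with $N$ states through a sensor with a fixed number $M$ of symbols, for instance $M=2$. We show that any transition matrix, after a small random perturbation, can be identified from a single trajectory of length $N^{O(\log N)}$, by a recursive algorithm with polynomial memory. For a transition matrix drawn uniformly at random, we find the threshold $n=N^{(2+o(1))\log_M N}$. Above it, the recursive estimate and the maximum likelihood estimate recover the whole matrix. Below it, no estimator improves on a guess made without observations.

**Keywords :** hidden Markov models, identifiability, sample complexity, smoothed analysis, recursive identification

## 1 INTRODUCTION

LeGland and Mével [5] study the estimation of the $N(N-1)$ transition probabilities of a hidden Markov chain. Following Petrie [7], their condition for identifiability is that one output symbol has a different probability in each state. This allows a one-bit sensor, however large $N$ is. In this paper, we determine how long one has to observe the chain under this condition.

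Some matrices must be excluded. If all rows of the transition matrix are equal, the observations are i.i.d., and for $N>M$ their law does not determine the matrix. We therefore use smoothed analysis, in the sense of Spielman and Teng [10]. The closest earlier results are the following :

- For $M\ge N$ and well conditioned matrices, spectral algorithms need polynomially many observations, see Mossel and Roch [6] and Hsu, Kakade and Zhang [3].
- For $M<N$, generic models are identifiable, see Allman, Matias and Rhodes [1]. Huang, Ge, Kakade and Dahleh [4] show that exact probabilities of words of length $O(\log_M N)$ suffice. The number of observations then depends on a condition number, which genericity does not control.
- Sharan, Kakade, Liang and Valiant [9] obtain polynomial bounds for sparse, well conditioned chains without short cycles, seen through a random sensor. They also show that polynomially many observations do not suffice for random walks on dense graphs.
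- Bhaskara, Chen, Perreault and Vijayaraghavan [2] give a smoothed analysis for sparse chains, when the dimension of the observations grows as a power of $N$.

We prove a quasi-polynomial bound for a fixed alphabet, with no structural assumption on the chain (Theorem 3.4). We also find the exact constant in the exponent for typical chains (Theorems 3.5 and 4.2). The main step is a bound on the condition number, in Section 2. The recursion used in Section 3 is not the gradient recursion of [5], whose stationary points we do not study.

The model is the following. Under $P^\theta$, the sequence $\{X_n,n\ge0\}$ is a Markov chain on $S=\{1,\dots,N\}$, $N\ge2$, with transition matrix $Q_\theta=(q_\theta^{ij})$ and an arbitrary fixed initial law. Given the chain, the observations $\{Y_n,n\ge1\}$ are independent, with values in $O=\{1,\dots,M\}$, and $b_i^\ell=P^\theta[Y_n=\ell\mid X_n=i]$.

Let $\Theta$ be the set of stochastic matrices, $\Theta^+$ those with positive entries, and $\Theta_\varepsilon$ those with entries at least $\varepsilon$. As in [5], errors are measured by
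$$d(\theta,\theta')=\max_{i}\sum_j|q_\theta^{ij}-q_{\theta'}^{ij}| .$$

**Notations.** Let $b^\ell=(b_i^\ell)_{i\in S}$, $B^\ell=\mathrm{diag}(b^\ell)$ and $e=(1,\dots,1)^*$. Let $\mathcal H=e^\perp$, with orthogonal projector $\Pi=I-ee^*/N$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $s_1\ge s_2\ge\cdots$ for singular values.

The true parameter is denoted by $\alpha$. The first two assumptions hold throughout the paper.

**Assumption A :** $Q_\alpha=(1-\eta)\bar Q+\eta U$, where $\bar Q\in\Theta$ is arbitrary, $0<\eta\le1$, and $U$ is uniformly distributed on $\Theta$.

**Assumption B :** $b^1_{i+1}-b^1_i\ge\gamma>0$ for $i=1,\dots,N-1$.

Up to the labelling of the states, Assumption B is the identifiability condition of [5], with an explicit gap. The sharp results concern $N\to\infty$ with $M$ fixed, and use one more assumption.

**Assumption C :** $\bar Q$ is doubly stochastic. For fixed $a_0,\beta>0$, we have $\eta,\gamma\ge N^{-a_0}$ and
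$$\frac1N\sum_{i\in S}\Big(\sum_{\ell\in O}a_\ell b_i^\ell\Big)^2\ge\beta|a|^2\qquad\text{for all }a\in\mathbf R^M .$$

For example, all three assumptions hold when $\alpha$ is uniform on $\Theta$, $M=2$ and $b_i^1=i/(N+1)$. The threshold is
$$n_*=(N/\eta^2)^{2\log_M N}. \tag{1}$$

The positive constants $C,c$ may change from line to line. They depend only on $M$, and on $a_0,\beta$ when Assumption C is made. In that case $N$ is supposed large enough.

## 2 CONDITIONING OF THE MODEL

Write $Q=Q_\alpha$, and let $\pi$ be its invariant probability. The matrix $G=\Pi Q$ has zero row and column sums. We identify such matrices with the space $\mathcal L(\mathcal H)$ of operators on $\mathcal H$, equipped with the Frobenius inner product.

We treat observability and reachability together, by letting
$$(K,v,E)=(Q,\ e/N,\ G)\qquad\text{or}\qquad(K,v,E)=(Q^*,\ \pi,\ G^*).$$
For words over $O$, define $f_\emptyset=v$ and $f_{\ell w}=B^\ell Kf_w$. Let $F_k$ be the matrix with columns $f_w$, $|w|\le k$. For $0<\omega\le1$, we say that $\alpha$ is *$(k,\omega)$-regular* if $s_N(KF_k)\ge\omega$ in both cases.

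To prove regularity, we reveal $E$ on a growing family of subspaces, in the spirit of the tridiagonalization of Gaussian matrices by Trotter [12]. Each step uses only directions on which $E$ has not yet been seen.

**Notations.** In both cases $Kv=v$ and $\langle e,v\rangle=1$. Let $J=I-ve^*$ be the projector on $\mathcal H$ along $v$. Then $Ex=JKx$ for $x\in\mathcal H$. Put $D_\ell=JB^\ell$, so that $\sum_\ell D_\ell$ is the identity on $\mathcal H$. For $\mathbf x=(x_\ell)\in\mathcal H^M$, let
$$A\mathbf x=\sum_{\ell\in O}D_\ell Ex_\ell .$$
We have $\|E\|\le\|K\|\le\sqrt N$. With $\kappa=\max(\|K\|,\|J\|)$, we also have $1\le\kappa\le2\sqrt N$ and $\|A\|\le\kappa^2$.

A *schedule* is a deterministic sequence of positive integers $m_1=1,m_2,\dots,m_k$, with sum $N-1$ and $m_{j+1}\le Mm_j$. Put $d_j=m_1+\dots+m_j$. A schedule defines orthogonal subspaces $W_j\subset\mathcal H$ of dimension $m_j$, as follows.

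Let $W_1$ be spanned by $JB^1v$. Given $V_j=W_1\oplus\dots\oplus W_j$, let $T_j$ be the restriction of $A$ to $W_j^M$, followed by the orthogonal projection on $\mathcal H\ominus V_j$. Let $W_{j+1}\subset\mathcal H\ominus V_j$ be spanned by the first $m_{j+1}$ left singular vectors of $T_j$, and put
$$\sigma_j=s_{m_{j+1}}(T_j).$$
All choices are made measurably. Notice that $W_{j+1}$ depends only on $\pi$ and on the restriction of $E$ to $V_j$.

**Lemma 2.1** *For any schedule,*
$$\frac1{s_N(F_k)}\le\frac{12\sqrt N}{\gamma\min_iv_i}\ \prod_{j<k}\frac{5\kappa^2}{\sigma_j}.$$

PROOF. We may assume that all $\sigma_j>0$. Let $[x]_j=\inf\{|a|:F_ja=x\}$. This quantity is subadditive in $x$ and nonincreasing in $j$. Moreover
$$[v]_j\le1,\qquad\Big[\sum_\ell B^\ell Kx_\ell\Big]_{j+1}^2\le\sum_\ell[x_\ell]_j^2 .$$
We construct $\Lambda_j\ge N$ such that $[x]_j\le\Lambda_j|x|$ on $V_j$.

The vector $JB^1v=f_1-\langle b^1,v\rangle v$ has norm at least $\frac12\gamma\min_iv_i$. Hence we can take $\Lambda_1=4/(\gamma\min_iv_i)$.

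For $\mathbf x\in V_j^M$, the identity
$$A\mathbf x=\sum_\ell B^\ell K\big(x_\ell-\langle e,Kx_\ell\rangle v\big)-\Big\langle e,\sum_\ell B^\ell Ex_\ell\Big\rangle v$$
gives $[A\mathbf x]_{j+1}\le(\Lambda_j+2N)|\mathbf x|\le3\Lambda_j|\mathbf x|$. For a unit vector $z\in V_{j+1}$, there is $\mathbf x\in W_j^M$ with $|\mathbf x|\le1/\sigma_j$ and $z-A\mathbf x\in V_j$. Since $\sigma_j\le\kappa^2$,
$$[z]_{j+1}\le\Lambda_j\Big(\frac3{\sigma_j}+1+\frac{\kappa^2}{\sigma_j}\Big)\le\frac{5\kappa^2}{\sigma_j}\Lambda_j=:\Lambda_{j+1}.$$

Finally $V_k=\mathcal H$. For any $z\in\mathbf R^N$, the decomposition $z=Jz+\langle e,z\rangle v$ gives $[z]_k\le3\sqrt N\Lambda_k|z|$. $\square$

The starting vector $\pi$ depends on $Q$, so we need the joint law of $(\pi,G)$. Let
$$\mathcal C=(1-\eta)\bar Q+\eta\Theta^+,\qquad\Omega_r=\{\min_{i,j}U_{ij}\ge r\},\qquad\Omega'=\{\|U\Pi\|\le3/\sqrt N\}.$$
We can write $U_{ij}=\xi_{ij}/\Sigma_i$, where the $\xi_{ij}$ are independent standard exponential variables and $\Sigma_i=\sum_j\xi_{ij}$. Since $U_{ij}$ has law Beta$(1,N-1)$, we have $P(\Omega_r)\ge1-N^3r$. We use two published results :

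- An $N\times N$ matrix with i.i.d. centered entries, of a fixed law with variance 1 and finite fourth moment, has norm $(2+o(1))\sqrt N$ in probability [13]. Since $\|U\Pi\|\le\|\xi-ee^*\|/\min_i\Sigma_i$, this gives $P(\Omega')\to1$.
- If a random vector has independent coordinates with densities at most 1, its orthogonal projection on any subspace of dimension $d$ has a density at most $C^d$, with $C$ absolute [8, Theorem 1.1].

**Lemma 2.2** *The pair $(\pi,G)$ has a density $\rho$ with the following properties.*

*(i) On $\Omega_r$, $\rho(\pi,G+Z)\ge\frac12\rho(\pi,G)$ for all $Z\in\mathcal L(\mathcal H)$ with $\|Z\|\le\eta r/(4N)$.*

*(ii) For any $\pi$, and any affine subspace $\mathcal A\subset\mathcal L(\mathcal H)$ of codimension $d$,*
$$\int_{\mathcal A}\rho(\pi,G)\,dG\le(CN/\eta)^{d+2N}.$$

PROOF. The decomposition $Q=G+eu^*$, with $u=Q^*e/N$, is orthogonal. The equation $Q^*\pi=\pi$ reads $u=(I-G^*)\pi$. Changing variables for fixed $G$ gives
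$$\rho(\pi,G)=\frac{N^{(N-1)/2}\det(I-G)}{\mathrm{vol}(\mathcal C)}\ \mathbf 1_{[Q\in\mathcal C]},\qquad Q=G+e(\pi-G^*\pi)^* .$$
The eigenvalues of $G$ on $\mathcal H$ are those of $Q$, with the eigenvalue 1 removed. So $\det(I-G)$ is at most $2^{N-1}$, and equals the sum of the principal minors of order $N-1$ of $I-Q$. By the matrix-tree theorem, it is a homogeneous polynomial of degree $N-1$ in the entries of $Q$, with nonnegative coefficients.

(i) Adding $Z$ to $G$ changes each entry of $Q$ by at most $2\|Z\|\le\eta r/(2N)$. The matrix stays in $\mathcal C$, and each entry is multiplied by at least $1-1/(2N)$. The determinant is therefore multiplied by at least $\frac12$.

(ii) For fixed $\pi$, the map $G\mapsto Q$ is affine and does not decrease distances. It sends $\mathcal A$ to a subspace of codimension $d'=d+N-1$ in the affine hull of $\Theta$. After scaling by $\eta$, it is enough to show that any section of $\Theta^+$ of codimension $d'$ has volume at most $(CN)^{d'}\mathrm{vol}(\Theta)$. In other words, we must bound by $(CN)^{d'}$ the density of the projection of $U$ on a $d'$-dimensional space $\mathcal F$ of matrices with zero row sums.

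The projection of $\xi$ on $\mathcal F$ and the variables $\Sigma_i/\sqrt N$ have a joint density at most $C^{d'+N}$. This density is log-concave, so the bound holds everywhere in the interior of its support. The variables $\Sigma_i/\sqrt N$ are independent, and each has density at least $c$ at $\sqrt N$. Given that all $\Sigma_i=N$, the matrix $\xi$ has the law of $NU$. Since $N\le2d'$, the bound follows. $\square$

Fix $\pi$. Let $x_1,\dots,x_p$ be orthonormal vectors of $\mathcal H$, where each $x_i$ is chosen as a function of $\pi$ and of the previous *answers* $y_{i'}=Ex_{i'}$, $i'<i$. Prescribing $y=(y_1,\dots,y_p)$ confines $G$ to an affine subspace $\mathcal A(y)$ of codimension $p(N-1)$. By Fubini's theorem and induction on $p$, for any measurable $\varphi\ge0$,
$$\int\varphi(G)\,dG=\int_{\mathcal H^p}dy\int_{\mathcal A(y)}\varphi(G)\,dG. \tag{2}$$
We apply this to orthonormal bases of $W_1,W_2,\dots$ in turn. Within one $W_j$, the basis vectors may be taken in any fixed order.

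**Lemma 2.3** *Suppose that either (a) $m_{j+1}=2m_j$ and $d_{j+1}\le N/2$, or (b) $m_{j+1}\le m_j$. Then, for $0<\tau<1$,*
$$P[\Omega_r\cap\{\sigma_j<\tau\}]\le\frac{CN^3}{\eta r}\sqrt{\tau/\gamma}.$$
*The same bound holds with $s_{N-1}(G)$ in place of $\sigma_j$.*

PROOF. Let $(x_i)$ be the basis of $W_j$, and $y_i=Ex_i$.

(a) Fix $i$. Reveal $\pi$ and all the answers on $V_j$ except $y_i$. This determines
$$V=V_j+\mathrm{span}\{y_{i'},D_1y_{i'}:i'\ne i\},\qquad\dim V\le d_{j+1}-2 .$$
The vectors orthogonal to $e$, $b^1$, $V$ and $B^1V$ form a space of dimension at least 2. It contains a unit vector $g$ with $g_h^2\le\frac12$ for every $h\in S$. Indeed, otherwise the disjoint open sets $\{g_h^2>\frac12\}$ would cover its unit sphere. By connectedness one of them would cover it, whereas every coordinate vanishes somewhere on the sphere.

At most one $b_h^1$ is at distance less than $\gamma/2$ from a given number. Hence
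$$|B^1g-\langle g,B^1g\rangle g|\ge\gamma/3 .$$
Moreover $D_1g=B^1g$, and the plane spanned by $g$ and $B^1g$ is orthogonal to $V$. Let $\Delta(y)$ be the determinant of the projections of $y$ and $D_1y$ on this plane.

Along the line $E+t\,gx_i^*$, the revealed answers do not change, and $y_i$ becomes $y_i+tg$. The function $\Delta(y_i+tg)$ is quadratic in $t$, with leading coefficient at least $\gamma/3$ in modulus. So $|\Delta|\le\epsilon$ on a subset of the line of length at most $4\sqrt{3\epsilon/\gamma}$. By Lemma 2.2 (i), at any point of $\Omega_r$ the density $\rho$ is at most $4N/(\eta r)$ times its integral along the line. Using (2),
$$P[\Omega_r\cap\{|\Delta(y_i)|\le\epsilon\}]\le\frac{CN}{\eta r}\sqrt{\epsilon/\gamma}.$$

Suppose that $|\Delta(y_i)|>\epsilon$ for every $i$. The corresponding $2\times2$ matrices have norm at most $3N$, so that
$$\mathrm{dist}\Big(\sum_i(a_iy_i+a_i'D_1y_i),\,V_j\Big)\ge\frac{\epsilon}{3N}\max_i|(a_i,a_i')| .$$
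The left-hand side is $|T_j\mathbf x|$, where the $\ell$-th component of $\mathbf x$ is $\sum_i(a_i+a_i'\mathbf 1_{[\ell=1]})x_i$. These vectors $\mathbf x$ form a space of dimension $2m_j$. Therefore $\sigma_j\ge c\epsilon N^{-3/2}$, and a union bound over $i$ gives the result.

(b) Use only the first $m_{j+1}$ vectors $x_i$. The space $V=V_j+\mathrm{span}\{y_{i'}:i'\ne i\}$ has dimension at most $N-2$. Take a unit vector $g\in\mathcal H\ominus V$, and repeat the argument with $\Delta(y)=\langle g,y\rangle$ and $a_i'=0$. The exceptional subset of each line now has length $2\epsilon$.

For $s_{N-1}(G)$, argue as in (b), with a fixed orthonormal basis of $\mathcal H$ and with $\{0\}$ in place of $V_j$. $\square$

Lemma 2.3 loses a power of $N$ at each step. The next lemma obtains the natural size $\eta/\sqrt N$, at the price of giving up a small fraction of the new directions. Put $\nu=(\log N)^{-1/2}$.

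**Lemma 2.4** *Under Assumption C, suppose that $\log N\le m_j\le N/\log N$, $d_j\le3m_j$ and $m_{j+1}\le(1-2\nu)Mm_j$. Then*
$$P\big[\Omega'\cap\{\sigma_j<\eta N^{-1/2}e^{-C/\nu}\}\big]\le e^{-N}.$$

PROOF. Put $m=m_j$, $R=3\eta/\sqrt N$, $h=\lfloor\beta N/4\rfloor$ and $\tau=e^{-C_1/\nu}$, where $C_1$ is chosen below. On $\Omega'$, the answer to a unit vector $x$ lies in a ball of $\mathcal H$ of radius $R$. The center depends only on $x$ and has norm at most 1. The volume is at most $(C\eta/N)^{N-1}$.

Write $D_a=\sum_\ell a_\ell D_\ell$. We call $y$ *redundant* for a subspace $V\subset\mathcal H$ if $\mathrm{dist}(D_ay,V)\le\tau R$ for some unit $a\in\mathbf R^M$. We claim that if $\dim V\le(M+3)m$, the redundant points of such a ball have volume at most
$$\tau^h(C\eta/N)^{N-1}. \tag{3}$$

Indeed, replacing $\tau R$ by $2\tau R$, we may restrict $a$ to a net of mesh $\tau R/(4\sqrt N)$, which has at most $2^N$ points. Fix $a$. The diagonal entries of $\sum_\ell a_\ell B^\ell$ are at most 1 in modulus. By Assumption C, at least $\beta N/2$ of them have square at least $\beta/2$.

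The operator $D_a\Pi$, followed by the projection on $V^\perp$, differs from this matrix by a matrix of rank at most $\dim V+2$. So it has $h$ singular values at least $\sqrt{\beta/2}$. The points $y$ in question therefore lie in the product of an $h$-dimensional ball of radius $C\tau R$ and an $(N-1-h)$-dimensional ball of radius $R$. This proves (3).

Now start with the set $I$ of all $m$ answers on $W_j$. As long as some $y\in I$ is redundant for
$$V_j+\mathrm{span}\{D_\ell y':\ell\in O,\ y'\in I\setminus\{y\}\},$$
remove it from $I$. Suppose that $p=\lceil\nu m\rceil$ removals occur. List these $p$ answers last, in the reverse order of removal. Each of them is then redundant for a subspace determined by $\pi$ and by the answers before it.

There are $m!$ possible orders, and $\pi$ ranges over a simplex of volume at most 2. By (2), (3) and Lemma 2.2 (ii), the probability that $\Omega'$ holds and $p$ removals occur is at most
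$$2\,m!\,(CN/\eta)^{d_j(N-1)+2N}\,(C\eta/N)^{d_j(N-1)}\,\tau^{hp}\le\exp(CmN-C_1hm).$$
Here we used $\log N\le m$ and $d_j\le3m$. For $C_1$ large enough, this is at most $e^{-N}$.

If fewer than $p$ removals occur, more than $(1-\nu)m$ answers remain. Let $T$ be the restriction of $T_j$ to the corresponding coordinates. In $T^*T$, the Schur complement of each $M\times M$ diagonal block is at least $(\tau R)^2I$, because no remaining answer is redundant. Hence
$$\mathrm{tr}\,(T^*T)^{-1}\le Mm/(\tau R)^2 .$$
This is a block form of the negative second moment identity of Tao and Vu [11]. At most $\nu Mm$ singular values of $T$ are thus smaller than $\sqrt\nu\,\tau R$. At least $(1-2\nu)Mm$ are not, and so $\sigma_j\ge\sqrt\nu\,\tau R$. $\square$

We conclude this section with the bounds on the condition number.

**Proposition 2.5** *Let $0<\delta<1$ and $\varepsilon_0=\eta\delta/(2N^3)$.*

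*(i) There is $k\le\log_2N+9$, depending only on $N$, such that with probability at least $1-\delta$, $\alpha$ belongs to $\Theta_{\varepsilon_0}$ and is $(k,\omega)$-regular, with*
$$\omega^{-1}=\big(N/(\eta\gamma\delta)\big)^{C\log N}.$$

*(ii) Make Assumption C, and take $\delta=1/N$. There is $k\le\log_MN+C\sqrt{\log N}$, depending only on $N$ and $M$, such that the same holds with probability $1-o(1)$, with*
$$\omega^{-4}=n_*\exp\big(C(\log N)^{3/2}\big).$$

PROOF. Take $r=\delta/(2N^3)$. On $\Omega_r$, all entries of $Q$ and of $v$ are at least $\varepsilon_0$. If $Qx=z$, then $G\Pi x=\Pi z$ and $x-\Pi x=z-Q\Pi x$. Therefore
$$1/s_N(Q)\le1+2\sqrt N/s_{N-1}(G). \tag{4}$$

(i) Double $m_j$ as long as $d_{j+1}\le N/2$. At that point $m_j>N/8$. Then take $m_{j+1}=\min(m_j,N-1-d_j)$, which ends the schedule in at most 8 steps.

Apply Lemma 2.3 to each step in both cases, and to $G$. With probability at least $1-\delta$, the event $\Omega_r$ holds, and all the $\sigma_j$ and $s_{N-1}(G)$ are at least $(N/(\eta\gamma\delta))^{-C}$. Lemma 2.1 and (4) give the result.

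(ii) Double $m_j$ until $m_j\ge\log N$. Then take $m_{j+1}=\lfloor(1-2\nu)Mm_j\rfloor$ as long as $m_j\le N/\log N$. Finish as in (i).

In the middle phase $m_{j+1}/m_j\ge(1-3\nu)M\ge3/2$. So $d_j\le3m_j$, and this phase has at most $\log_MN+C\sqrt{\log N}$ steps. The other phases have $O(\log\log N)$ steps.

On $\Omega'$ we have $\|Q\|\le2$, since $\|\bar Q\|=1$. The equation
$$\pi=(1-\eta)\bar Q^*\pi+\eta e/N+\eta(U\Pi)^*\pi$$
gives $|\pi|\le2/\sqrt N$, hence $\kappa\le3$. Use Lemma 2.4 in the middle phase and Lemma 2.3 elsewhere. By Lemma 2.1 and (4), with probability $1-o(1)$,
$$\log\frac1{s_N(KF_k)}\le\big(\log_MN+C\sqrt{\log N}\big)\Big(\frac12\log\frac N{\eta^2}+C\sqrt{\log N}\Big)+C\log N\log\log N .$$
The right-hand side is at most $\frac14\log n_*+C(\log N)^{3/2}$. $\square$

## 3 RECURSIVE IDENTIFICATION ALGORITHM

Take $k$ as in Proposition 2.5, and let $L=2k+2$, so that $M^L\le N^C$. For $\theta\in\Theta^+$, let $p_\theta$ be the stationary law of $L$ consecutive observations. The algorithm updates the empirical law of these words,
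$$\widehat p_n(w)=\widehat p_{n-1}(w)+\frac{1}{n-L+1}\Big(\mathbf 1_{[(Y_{n-L+1},\dots,Y_n)=w]}-\widehat p_{n-1}(w)\Big),\qquad n\ge L, \tag{5}$$
and returns $\widehat\theta_n=\mathcal R(\widehat p_n)$. The map $\mathcal R$ is a version of the spectral method of [3, 4, 6], which we now define.

Extend a probability $p$ on $O^L$ to shorter words by summing over the last letters. For words $u,w$ of length at most $k$, put
$$\Gamma_0[u,w]=\sum_\ell p(u\ell w),\qquad\Gamma_1[u,w]=p(u1w),\qquad\Gamma_2[u,w]=\sum_{\ell,\ell'}p(u\ell\ell'w).$$
Let the columns of $R_-$ and $R_+$ be the first $N$ left and right singular vectors of $\Gamma_0$. Compute
$$\Xi_a=(R_-^*\Gamma_0R_+)^{-1}R_-^*\Gamma_aR_+\quad(a=1,2),\qquad z=(R_-^*\Gamma_0R_+)^{-1}R_-^*\Gamma_0[\cdot,\emptyset].$$
Write $z=z_1+\dots+z_N$, where $z_i$ is an eigenvector of $\Xi_1$ for its $i$-th smallest eigenvalue. With $Z=[z_1,\dots,z_N]$, set
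$$\mathcal R(p)=Z^{-1}\Xi_2Z. \tag{6}$$
If some step is impossible, set $\mathcal R(p)=ee^*/N$. Replacing the output by a closest stochastic matrix would at most double its error.

For the sharp threshold, it matters that the loss in the next lemma is $\omega^2$ and not a higher power.

**Lemma 3.1** *Let $\alpha$ be $(k,\omega)$-regular, $0<\varepsilon\le1$, and $t=c\gamma\omega^2\varepsilon/(LN^2)$. If $|p-p_\alpha|_1\le t$, then $d(\mathcal R(p),\alpha)\le\varepsilon$. If in addition $p=p_\theta$ with $\theta\in\Theta^+$, then $\mathcal R(p)=Q_\theta$.*

PROOF. For the stationary chain with parameter $\alpha$, let
$$\Phi_{iu}=P[(Y_{-|u|},\dots,Y_{-1})=u,\ X_0=i],\qquad\Psi_{iw}=P[(Y_1,\dots,Y_{|w|})=w\mid X_0=i].$$
Up to the order of the columns, $\Phi=KF_k$ in the case $K=Q^*$, and $\Psi=NKF_k$ in the case $K=Q$. So $s_N(\Phi),s_N(\Psi)\ge\omega$.

For $p_\alpha$, the matrices $\Gamma_0,\Gamma_1,\Gamma_2$ are $\Phi^*\Psi$, $\Phi^*B^1\Psi$, $\Phi^*Q\Psi$, and $\Gamma_0[\cdot,\emptyset]=\Phi^*e$. Each $\Gamma_a$ consists of $(k+1)^2$ blocks of marginal probabilities. Replacing $p_\alpha$ by $p$ therefore changes it by at most $Lt$ in norm.

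It follows that $\|(I-R_-R_-^*)\Phi^*\Psi\|\le2Lt$. Since $s_N(\Phi^*\Psi)\ge\omega^2$, every unit vector in the range of $\Phi^*$ is within $\frac12$ of the range of $R_-$. Hence $s_N(\Phi R_-)\ge\omega/2$, and likewise $s_N(\Psi R_+)\ge\omega/2$. With $\epsilon=4Lt/\omega^2$, we obtain
$$R_-^*\Gamma_0R_+=(\Phi R_-)^*\,(I+O(\epsilon))\,\Psi R_+ ,$$
and similar formulas for $\Gamma_1,\Gamma_2$, with $B^1,Q$ in place of $I$.

The output (6) does not change under a common change of basis in $\Xi_1,\Xi_2,z$. After the change of basis $\Psi R_+$,
$$\Xi_1=B^1+O(\epsilon),\qquad\Xi_2=Q+O(\sqrt N\epsilon),\qquad z=e+O(\sqrt N\epsilon).$$
Integrate the resolvent of $\Xi_1$ over the circles of radius $\gamma/3$ around the $b_i^1$. Each circle encloses exactly one eigenvalue, which must be real. The corresponding spectral projector is within $C\epsilon/\gamma$ of the $i$-th coordinate projector. Thus $Z=I+O(N\epsilon/\gamma)$, and
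$$d(\mathcal R(p),\alpha)\le\sqrt N\,\|\mathcal R(p)-Q\|\le CN^2\epsilon/\gamma\le\varepsilon .$$

If $p=p_\theta$, the invertible matrix $R_-^*\Gamma_0R_+$ factors through the matrices $\Phi,\Psi$ of $\theta$. The same computation then holds with $Q_\theta$ and without error terms. $\square$

**Lemma 3.2** *For $\theta\in\Theta_{\varepsilon_0}$, $n\ge2L$ and $x>0$,*
$$P^\theta\big[|\widehat p_n-p_\theta|_1\ge x\big]\le N^C\exp\big(-nx^2\varepsilon_0^2/N^C\big).$$

PROOF. Whatever its current state, the chain is within $(1-\varepsilon_0)^s$ of equilibrium in total variation after $s$ steps. Consider the number of occurrences of a fixed word. Its mean differs from the stationary mean by at most $1/\varepsilon_0$. Its Doob martingale, for the filtration of $(X_n,Y_n)$, has increments at most $L+2/\varepsilon_0$. Apply Azuma's inequality with frequency deviation $x/M^L$, and sum over the $M^L\le N^C$ words. $\square$

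As in [5], let $\widehat\theta_n^{\rm MLE}$ be any maximizer of the likelihood over $\Theta_{\varepsilon_0}$.

**Proposition 3.3** *Let $\alpha\in\Theta_{\varepsilon_0}$ be $(k,\omega)$-regular, and $0<\varepsilon\le1$. If $n\ge2$ and*
$$n/\log n\ge\big(N/(\gamma\varepsilon_0)\big)^C\,\omega^{-4}\varepsilon^{-2},$$
*then with $P^\alpha$-probability at least $1-n^{-2}$, both $\widehat\theta_n$ and $\widehat\theta_n^{\rm MLE}$ are within $\varepsilon$ of $\alpha$.*

PROOF. Take $t$ as in Lemma 3.1. Let $\mathcal E=\{|\widehat p_n-p_\alpha|_1\le t/2\}$, and let $\zeta$ be the bound of Lemma 3.2 for $x=t/2$. Then $P^\alpha(\mathcal E)\ge1-\zeta$, and $d(\widehat\theta_n,\alpha)\le\varepsilon$ on $\mathcal E$.

Call $\theta\in\Theta_{\varepsilon_0}$ *far* if $d(\theta,\alpha)>\varepsilon$. By Lemma 3.1, a far $\theta$ satisfies $|p_\theta-p_\alpha|_1>t$, hence $P^\theta(\mathcal E)\le\zeta$.

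Group the far parameters according to the integers $\lfloor n\log q_\theta^{ij}\rfloor$, and choose one representative in each class. Within a class, the likelihoods differ by a factor less than 3. If the MLE is far, the likelihood of $\alpha$ is thus at most 3 times that of some representative. Summing over the observation sequences in $\mathcal E$ gives
$$P^\alpha\big[\mathcal E\cap\{\widehat\theta_n^{\rm MLE}\text{ is far}\}\big]\le3\big(2+n\log(1/\varepsilon_0)\big)^{N^2}\zeta .$$
Under the condition on $n$, this bound and $\zeta$ add up to at most $n^{-2}$. $\square$

Combining Propositions 2.5 and 3.3 gives the two upper bounds. In each, $k$ and $\varepsilon_0$ are those of the corresponding part of Proposition 2.5.

**Theorem 3.4** *Make Assumptions A and B, and let $0<\delta<1$. With probability at least $1-\delta$ over $U$, the following holds. For all $0<\varepsilon\le1$ and all $n\ge2$ with*
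$$\frac n{\log n}\ge\Big(\frac N{\eta\gamma\delta}\Big)^{C\log N}\frac1{\varepsilon^2},$$
*both $\widehat\theta_n$ and $\widehat\theta_n^{\rm MLE}$ are within $\varepsilon$ of $\alpha$, with $P^\alpha$-probability at least $1-n^{-2}$. In particular, both converge $P^\alpha$-a.s. to $\alpha$.*

**Theorem 3.5** *Make Assumptions A, B and C. If*
$$n\ge n_*\exp\big(C(\log N)^{3/2}\big),$$
*then with probability tending to 1, both $\widehat\theta_n$ and $\widehat\theta_n^{\rm MLE}$ are within $\exp(-(\log N)^{3/2})$ of $\alpha$.*

**Remark 3.6** The recursion (5) amounts to incrementing one of $M^L$ counters for each observation. In Theorem 3.5 there are $N^{2+o(1)}$ counters. In Theorem 3.4, merging the symbols $2,\dots,M$ leaves $O(N^2)$. Evaluating $\mathcal R$ is linear algebra on matrices of polynomial size.

**Remark 3.7** The map $\mathcal R$ does not use the sensor, which may therefore be unknown. In the proof of Lemma 3.1, replacing $\Gamma_2$ by the matrix $(p(u\ell w))$ recovers $B^\ell$ with the same accuracy. If the $b_i^1$ are independent with densities at most $1/\eta$, then Assumption B holds after relabelling, with $\gamma=\eta\delta/N^2$ and probability at least $1-\delta$. So every HMM, once both of its matrices are perturbed by an inverse polynomial amount, can be identified in quasi-polynomial time.

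## 4 LOWER BOUND

In this section we make Assumption C and take $\bar Q=ee^*/N$. For $\eta=1$, this is the uniform distribution on $\Theta$. We sharpen the counting idea of [9] : below the threshold, the law of the observations essentially depends on only $o(N^2)$ numbers.

Let $Y'$ be equal to $(Y_1,\dots,Y_n)$ on $\Omega'$, and to an extra symbol otherwise.

**Proposition 4.1** *If $n\le n_*\exp(-C\log N\log\log N)$, the mutual information between $U$ and $Y'$ is $o(N^2)$.*

PROOF. On $\Omega'$, we have $Q=ee^*/N+\Delta$ with $\|\Delta\|\le s:=3\eta/\sqrt N$. Let $\bar b^\ell=\langle e,b^\ell\rangle/N$, which is at least $\beta$ by Assumption C. For a word $w$ of length $j$, put
$$\psi(w)=\frac{e^*B^{w_1}\Delta B^{w_2}\cdots\Delta B^{w_j}e}{N\,\bar b^{w_1}\cdots\bar b^{w_j}},\qquad\text{so that}\quad|\psi(w)|\le\beta^{-j}s^{j-1}.$$

Let $P_Q$ be the law of the observations when $X_1$ is uniform. Write the conditional probability of $y_t$ given the past as $\bar b^{y_t}\lambda_t$. Expand each factor $Q$ in the likelihood, and split at the last occurrence of $ee^*/N$. This gives
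$$\lambda_t=1+\sum_{j=2}^t\frac{\psi(y_{t-j+1},\dots,y_t)}{\lambda_{t-1}\cdots\lambda_{t-j+1}}. \tag{7}$$
Since $s\to0$, induction gives $\frac12\le\lambda_t\le2$.

Put
$$m=\big\lfloor\log_M(N^2/(\log N)^3)\big\rfloor,\qquad\epsilon=(16/\beta)(8s/\beta)^m .$$
The hypothesis on $n$ implies $n\epsilon^2\le1$. Group the matrices $Q$ by rounding each $\psi(w)$, $|w|\le m$, down to a multiple of $\epsilon8^{-m}$. The logarithm of the number of classes is at most $CM^m(\log N)^2=o(N^2)$.

Let $Q,Q'$ be in the same class. Then $|\psi(w)-\psi'(w)|\le\epsilon8^{-|w|}$ for every word $w$. For $|w|>m$, this follows from the bound on $|\psi(w)|$. By (7),
$$|\lambda_t-\lambda'_t|\le\frac\epsilon2+\Big(\sum_{j\ge2}j\,2^j\beta^{-j}s^{j-1}\Big)\max_{t'<t}|\lambda_{t'}-\lambda'_{t'}| .$$
The sum is at most $\frac12$, so $|\lambda_t-\lambda_t'|\le\epsilon$ for all $t$. The conditional laws at each step are therefore at $\chi^2$-distance at most $2\epsilon^2$, and
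$$\sum_{y\in O^n}P_Q(y)^2/P_{Q'}(y)\le(1+2\epsilon^2)^n\le\exp(2).$$

Whatever the initial law, the actual law of the observations is at most $NP_Q$. By Jensen's inequality, its relative entropy with respect to $P_{Q'}$ is at most $2\log N+2$.

Now take the uniform mixture of one law $P_{Q'}$ per class and of the point mass at the extra symbol. For every value of $U$, the law of $Y'$ has relative entropy $o(N^2)$ with respect to this mixture. This bounds the mutual information. $\square$

**Theorem 4.2** *Make Assumptions A and C, with $\bar Q=ee^*/N$. If*
$$n\le n_*\exp(-C\log N\log\log N),$$
*then any estimator $\widehat\theta=(\widehat q^{ij})$, based on $Y_1,\dots,Y_n$ and on knowledge of the sensor, satisfies*
$$\mathbf E\,d(\widehat\theta,\alpha)\ge\frac1N\sum_{i,j}\mathbf E|\widehat q^{ij}-q_\alpha^{ij}|\ge\eta\,(\log2-o(1)).$$
*The last bound is attained by the constant guess $\widehat q^{ij}=(1-\eta+\eta\log2)/N$.*

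PROOF. Write $\widehat q^{ij}=(1-\eta+\eta\widehat\xi_{ij})/N$. Since $\mathbf E|NU_{ij}-\xi_{ij}|\to0$, the middle term equals
$$\eta\Big(\frac1{N^2}\sum_{i,j}\mathbf E|\widehat\xi_{ij}-\xi_{ij}|+o(1)\Big).$$
For a standard exponential variable $\xi$, the minimum of $\mathbf E|a-\xi|$ is $\log2$, attained at $a=\log2$. This proves the last assertion.

The $\xi_{ij}$ are independent, and $Y'$ depends on them only through $U$. By Proposition 4.1, the sum of their mutual informations with $Y'$ is $o(N^2)$. By Pinsker's inequality, the total variation distance between the law of $(\xi_{ij},Y')$ and the product of its marginals is $o(1)$, on average over $(i,j)$.

Fix $T>0$, and consider the bounded loss $\min(|\widehat\xi_{ij}-\xi_{ij}|,T)$. Computing the estimator from $Y'$ changes its expectation by $o(1)$, because $P(\Omega')\to1$. Under the product law, this expectation is at least $\log2-\exp(-T)$. Hence the average loss is at least $\log2-\exp(-T)-o(1)$. Letting $T\to\infty$ completes the proof. $\square$

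Together, Theorems 3.5 and 4.2 locate the threshold for a uniformly distributed transition matrix at
$$\log n=\frac{2(\log N)^2}{\log M}+O\big((\log N)^{3/2}\big).$$
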